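# Redundancy of sign constraints in static portfolio trading subject to stochastic dominance under autoregressive price dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Portfolio trading problems usually forbid in-between sales of an asset that is to be bought, and in-between purchases of one that is to be sold. This paper asks when these sign constraints cost a risk-averse trader nothing. We consider static strategies under autoregressive price dynamics of any order, with linear impact, positive own impacts and first-lag coefficients, a flat price forecast, and noise that is independent across assets and i.i.d. in time. The sign constraints are proved to be redundant under second-order stochastic dominance, for all horizons, orders, reference strategies and noise distributions, if and only if the impact matrix is diagonal and the autoregressive coefficients of each asset are nonnegative with sum at most one. This condition allows oscillating price impact. Under it, a quadratic program without scenarios yields a dominating strategy, and wrong-way trades are bounded for arbitrary forecasts. With Gaussian noise, unit roots and execution at the post-trade price, the optimal strategy is given by discounted gambler's ruin probabilities. For a single asset whose noise is instead a random walk, the exact condition is convex nonincreasing decay of impact.

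*Keywords:* optimal trading; stochastic dominance; autoregressive behavior; transaction-triggered price manipulation; renewal sequence; majorization

## 1. Introduction and motivation

A large order is executed in parts because each trade moves the price of the later ones. A schedule obtained by optimization may then contain sales within a buy order. Such trades can lower the expected cost by depressing later prices, and they can lower risk by offsetting the exposure of other trades. Since they may also be regarded as manipulative, they are commonly excluded by sign constraints.

Bertsimas et al. (1999) studied portfolio trading under first-order autoregressive prices and noted the difficulty of handling sign constraints. Almgren and Chriss (2000) constructed the mean–variance frontier of execution. Khemchandani et al. (2016) brought the second-order stochastic dominance (SSD) constraints of Dentcheva and Ruszczyński (2003) to single-asset trading. Singh and Dharmaraja (2017) proposed a second-order autoregressive (AR(2)) portfolio model, and minimized expected cost subject to both sign constraints and an SSD-constraint. Their formulation raises the question studied here: for which price dynamics do the sign constraints hold by themselves, whatever the trader's aversion to risk?

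The closest earlier work concerns models in which a decaying impact is added to a martingale. Alfonsi et al. (2012, Theorem 1 and Corollary 1) proved that convex nonincreasing decay gives optimal trades of one sign on arbitrary time grids. Their result covers expected cost, and also mean–variance criteria when the variance function is convex. Alfonsi et al. (2016) treated expected cost for several assets and observed that cross impact generates round trips. Palmari et al. (2024) considered time-varying liquidity. Deep and Rachev (2026) extended positivity for convex decay to the basis strategies of mean–variance games, by a Markov chain argument.

These results do not settle the question, for three reasons. First, autoregressive impact need not be convex or even monotone. With the coefficients $(1/2,1/2)$ used by Singh and Dharmaraja, it evolves as $1,\frac12,\frac34,\frac58,\dots$. Second, the noise passes through the autoregression, so the no-impact price is in general not a martingale. Third, SSD compares entire distributions. Remark 5 shows that mean–variance analysis gives a different answer.

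The main result of this paper, Theorem 1, is a necessary and sufficient condition. It concerns static strategies, with positive own impacts and first-lag coefficients, a flat forecast, and noise that is independent across assets and i.i.d. in time. The sign constraints are always redundant exactly when there is no cross impact and the impulse response of each asset is a renewal sequence. In that case every strategy with a wrong-way trade is dominated by a strategy without one. The same replacement works for all risk-averse traders and all such noise distributions.

The proof describes a strategy by its exposures to the price shocks. It uses the classical link between majorization and convex ordering of weighted sums (Marshall and Proschan, 1965; Marshall et al., 2011). The additional observation is that, in these variables, a gradient step for the expected cost averages translates of the exposure profile, and so preserves its monotonicity. On equally spaced periods with i.i.d. noise, the same method extends the theorem of Alfonsi et al. (2012) from mean–variance criteria to SSD, with a converse.

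Section 2 states the trading problems, and Section 3 gives the price model and its cost of execution. Section 4 contains the main theorem and its consequences. Section 5 treats random-walk noise. Section 6 gives numerical illustrations, and Section 7 concludes. The lemmas are proved in the appendices.

## 2. Optimal portfolio trading problem

For $n=1,\dots,N$, a trader has to trade $\bar S_n\neq0$ shares of the $n$th asset in periods $1,\dots,T_n$. Positive amounts are purchases. A *strategy* is a deterministic array $S=(S_{nt})$ such that

$$\sum_{t=1}^{T_n}S_{nt}=\bar S_n,\qquad S_{nt}=0\quad\forall\, t>T_n. \tag{1}$$

It is *one-directional* if it satisfies the sign constraints

$$\bar S_nS_{nt}\ge0\quad\forall\, n,t. \tag{2}$$

A trade that violates (2) is a *wrong-way* trade. With execution prices $P_{nt}$, the execution cost is $\mathrm{Cost}_S=\sum_{n,t}P_{nt}S_{nt}$.

We say that $S$ *dominates* $Z$ if $-\mathrm{Cost}_S\succeq_{SSD}-\mathrm{Cost}_Z$, that is,

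$$E[\mathrm{Cost}_S-c]^+\le E[\mathrm{Cost}_Z-c]^+\quad\forall\, c\in\mathbb R. \tag{3}$$

Equivalently, $E\varphi(\mathrm{Cost}_S)\le E\varphi(\mathrm{Cost}_Z)$ for every nondecreasing convex $\varphi$. For normally distributed costs, (3) holds if and only if both the mean and the variance of $\mathrm{Cost}_S$ are at most those of $\mathrm{Cost}_Z$ (Müller and Stoyan, 2002).

Given a reference strategy $Z$, consider the problems

$$\text{(P1)}\qquad \min_S\ E(\mathrm{Cost}_S)\quad\text{subject to (1), (2)},$$

$$\text{(P2)}\qquad \min_S\ E(\mathrm{Cost}_S)\quad\text{subject to (1), (2), (3)}.$$

Singh and Dharmaraja (2017) take $Z$ to be the naive strategy, $Z_{nt}=\bar S_n/T_n$ for $t\le T_n$. Here $Z$ may be any strategy. Let (U1) and (U2) be the same problems without (2). An infeasible problem has value $+\infty$.

## 3. The autoregressive portfolio price model and cost of execution

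Let $S_t=(S_{1t},\dots,S_{Nt})'$, and let $A=[a_{ij}]$ be the impact matrix. We assume throughout that $a_{nn}>0$. The execution prices are given by

$$P_{nt}=W_{nt}+D_{nt}-\theta(AS_t)_n,\qquad D_{nt}=\sum_{k=1}^{t-1}f_{nk}D_{n(t-k)}+(AS_t)_n+\epsilon_{nt}. \tag{4}$$

The deterministic *forecast* $W_{nt}$ is the expected price in the absence of trading. It is *flat* if it does not depend on $t$. The fixed parameter $\theta\in[0,\frac12)$ is the fraction of the current period's impact that the trader does not pay. The noise is *admissible* if the $\epsilon_{nt}$ are independent and integrable, with mean zero and with laws that depend only on $n$.

**Remark 1.** The AR(2) model of Singh and Dharmaraja has $\theta=0$, $f_{n1}=u_n$, $f_{n2}=v_n$, and no further lags. The initial prices and the expected market information factor enter through $W$. The forecast is flat if $u_n+v_n=1$, the two initial prices agree, and the factor starts at zero. Our statements on dominance exclude random shocks to that factor. Problems (P1) and (U1) are unaffected by such shocks.

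Fix an asset and drop the index $n$, so that $T$ is its horizon and $x\in\mathbb R^T$ its vector of trades. Let $F$ be the $T\times T$ matrix with $F_{ts}=f_{t-s}$ for $t>s$ and zeros elsewhere. Put

$$L=(I-F)^{-1},\qquad b=(I-F)\mathbf 1,\qquad M=(1-\theta)I-(\tfrac12-\theta)(F+F')-\theta FF'.$$

We call $h=L'x$ the *exposure* of $x$. Thus

$$x_t=h_t-\sum_{k=1}^{T-t}f_kh_{t+k},\qquad b_t=1-\sum_{k<t}f_k,\qquad \mathbf 1'x=b'h. \tag{5}$$

For a random walk, $h_t$ is the part of the order still outstanding at the start of period $t$.

The asset satisfies the *renewal condition* if

$$f_k\ge0\quad\forall\, k\ge1,\qquad \rho:=\sum_{k\ge1}f_k\le1. \tag{6}$$

This says that its impulse response is a renewal sequence in the sense of Feller (1968, Chapter XIII). Equivalently, the infinite sequence $(b_t)$ is nonnegative and nonincreasing.

**Lemma 1.** *For any $A$, we have $\mathrm{Cost}_S=E(\mathrm{Cost}_S)+\sum_nh_n'\epsilon_n$. If $A$ is diagonal, then*

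$$E(\mathrm{Cost}_S)=\sum_n\left(W_n'x_n+a_{nn}h_n'M_nh_n\right). \tag{7}$$

*For an asset satisfying (6), $M$ is positive definite, and in the Euclidean norm*

$$h'Mh\ge(\tfrac12-\theta)\|x\|^2. \tag{8}$$

*Proof.* See Appendix A.

For $g\in\mathbb R^T$, let $K(g)$ be the convex hull of the vectors obtained from $g$ by permuting its coordinates and replacing any subset of them by zero. Let $\tilde g$ be the nonincreasing rearrangement of $(g_1^+,\dots,g_T^+)$. For $m>0$, put

$$C_m=\{h:\ m\ge h_1\ge\dots\ge h_T\ge0\}.$$

The following facts belong to the theory of majorization (Marshall et al., 2011).

**Lemma 2.**

1. *If $h\in K(g)$ and $\epsilon_1,\dots,\epsilon_T$ are i.i.d. with mean zero, then $E[h'\epsilon-c]^+\le E[g'\epsilon-c]^+$ for all $c$.*
2. *The Euclidean projection onto $K(g)$ maps $C_m$ into itself.*
3. *A nonnegative nonincreasing vector $h$ lies in $K(g)$ if and only if $\sum_{t\le k}h_t\le\sum_{t\le k}\tilde g_t$ for all $k$.*

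*Proof.* See Appendix B.

The autoregressive structure enters through the next lemma.

**Lemma 3.** *Under (6), for every $m>0$, the map*

$$\Phi(h)=h-\frac{1}{1-\theta}\Big(Mh-\frac m2\,b\Big)$$

*sends $C_m$ into itself.*

*Proof.* See Appendix C.

**Proposition 1.** *Assume (6), and let $b'g=\bar S>0$. The unique solution $h^*$ of*

$$\min\ h'Mh\quad\text{subject to}\quad b'h=\bar S,\quad h\in K(g) \tag{9}$$

*is nonnegative and nonincreasing. The corresponding trades $x^*=(I-F')h^*$ are nonnegative.*

*Proof.* The feasible set is a polytope containing $g$, and $M$ is positive definite. Hence $h^*$ exists and is unique. All the constraints are linear, so there is a multiplier $m\in\mathbb R$ such that $h^*$ minimizes the strictly convex function

$$\ell(h)=h'Mh-m\,b'h$$

over $K(g)$. Since $0\in K(g)$, we have $\ell(h^*)\le0$. Therefore $m\bar S\ge h^{*\prime}Mh^*>0$, and so $m>0$.

Let $\Pi$ be the projection onto $K(g)$. By Lemmas 2 and 3, the continuous map $\Pi\circ\Phi$ sends the compact convex set $C_m$ into itself. By Brouwer's theorem it has a fixed point $\hat h\in C_m\cap K(g)$. The characterization of a projection gives

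$$(\Phi(\hat h)-\hat h)'(y-\hat h)\le0\quad\forall\, y\in K(g).$$

As $\Phi(h)-h=-\nabla\ell(h)/(2-2\theta)$, this says that $\hat h$ minimizes $\ell$ over $K(g)$. Thus $h^*=\hat h\in C_m$. Finally, (5) and (6) give $x_t^*\ge(1-\rho)h_t^*\ge0$. ∎

## 4. Sign constraints in the portfolio trading problem subject to SSD-constraint

### 4.1. A necessary and sufficient condition

**Theorem 1.** *Suppose that the forecast is flat and that $f_{n1}>0$ for all $n$. The following statements are equivalent.*

**(a)** *The matrix $A$ is diagonal, and every asset satisfies the renewal condition (6).*

**(b)** *For all horizons and orders, and every strategy $Z$ with a wrong-way trade, there is a one-directional strategy that has strictly smaller expected cost and dominates $Z$ for every admissible noise.*

**(c)** *For all horizons, orders, admissible noises and reference strategies, (P2) and (U2) have the same optimal value.*

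*The implications (a) ⇒ (b) ⇒ (c) do not require $f_{n1}>0$.*

*Proof.* **(a) ⇒ (b).** For an asset to be bought, replace the exposure $g_n$ of $Z$ by the solution of (9). For an asset to be sold, apply (9) to $-g_n$ and change the sign of the solution. In both cases the new exposure $h_n$ lies in $K(g_n)$. By Proposition 1, the resulting strategy $S$ is one-directional.

The forecast is flat, so the terms $W_n'x_n$ in (7) are the same for all strategies. None of the quadratic terms has increased. At least one has strictly decreased, since $S\ne Z$ and (9) has a unique solution. Hence $E(\mathrm{Cost}_S)<E(\mathrm{Cost}_Z)$.

Now change the exposures one asset at a time, conditioning on the noise of the other assets. Part 1 of Lemma 2 gives

$$E\Big[\sum_nh_n'\epsilon_n-c\Big]^+\le E\Big[\sum_ng_n'\epsilon_n-c\Big]^+\quad\forall\, c.$$

Together with Lemma 1 and the inequality between the means, this proves (3). The construction of $S$ did not involve the law of the noise.

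**(b) ⇒ (c).** Dominance is transitive. So every feasible point of (U2) can be replaced by a feasible point of (P2) whose expected cost is no larger.

**(c) ⇒ (a).** The reference strategy is always feasible for (U2). Hence (c) implies that, for each admissible noise, every strategy is dominated by some one-directional strategy.

*Step 1: the renewal condition.* Fix an asset, and give every other asset horizon one, order one and zero noise. Let the fixed asset have noise distributed as $\sigma(\xi+\sqrt\delta\,\zeta)$. Here $\sigma,\delta>0$, the variable $\xi$ is $\pm1$ with equal probabilities, and $\zeta$ is an independent standard normal variable. By Lemma 1,

$$\log E\,e^{\mathrm{Cost}_S/\sigma}=\frac{E(\mathrm{Cost}_S)}{\sigma}+\sum_{t=1}^T\psi(h_t),\qquad \psi(y)=\log\cosh y+\frac{\delta y^2}{2}. \tag{10}$$

The derivative $\psi'(y)=\tanh y+\delta y$ is an odd increasing bijection of $\mathbb R$. Given $T$ and $\lambda>0$, define $g$ by

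$$\psi'(g_t)=\lambda b_t,\qquad t=1,\dots,T.$$

Take the order to be $\bar S=b'g$. It is positive, because $g_t$ has the sign of $b_t$ and $b_1=1$. By strict convexity, $g$ is the unique minimizer of $\sum_t\psi(h_t)$ subject to $b'h=\bar S$.

We claim that $z=(I-F')g$ is nonnegative. Suppose it is not. On the compact set of one-directional strategies, $\sum_t\psi(h_t)$ then exceeds $\sum_t\psi(g_t)$ by at least a positive constant. The expected cost is bounded on this set and does not depend on $\sigma$. For large $\sigma$, expression (10) is therefore strictly larger at every one-directional strategy than at $z$. Since the exponential is increasing and convex, none of these strategies dominates $z$. This contradiction proves the claim, for all $T$, $\lambda$ and $\delta$.

As $z_T=g_T$ has the sign of $b_T$, it follows that $b_T\ge0$ for every $T$. Suppose next that $b_T>b_{T-1}$ for some $T$. Choose $\lambda$ with $\lambda b_{T-1}<1<\lambda b_T$. Then

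$$z_{T-1}=g_{T-1}-f_1g_T\le\operatorname{artanh}(\lambda b_{T-1})-f_1\,\frac{\lambda b_T-1}{\delta}.$$

Since $f_1>0$, the right side is negative for small $\delta$, contrary to the claim. Thus $(b_t)$ is nonnegative and nonincreasing, which is (6).

*Step 2: absence of cross impact.* Take zero noise, and let $i\ne j$. Give asset $j$ horizon two and order one, with trades $(s,1-s)$. Give all other assets horizon one, with order $R>0$ for asset $i$ and order one for the rest.

The cost is a quadratic polynomial in $s$. Its leading coefficient is $a_{jj}(2-2\theta-f_{j1})$, which is positive by Step 1. Its linear coefficient is

$$R\left[(1-\theta)(a_{ij}+a_{ji})-f_{j1}a_{ji}\right]+\text{a term independent of }R.$$

The unique minimizer is dominated by no other strategy, so it must lie in $[0,1]$ for every $R$. Hence the bracket vanishes. Interchanging $i$ and $j$, we get

$$(1-\theta)(a_{ij}+a_{ji})=f_{j1}a_{ji}=f_{i1}a_{ij}=:\kappa.$$

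It follows that $\kappa=(1-\theta)(1/f_{i1}+1/f_{j1})\,\kappa$. The factor on the right is at least $2-2\theta>1$. Therefore $\kappa=0$, and $a_{ij}=a_{ji}=0$. ∎

**Corollary 1.** *Assume (a), a flat forecast and admissible noise. Then (P1) and (U1) have the same solutions, and so do (P2) and (U2). Moreover, a one-directional strategy that dominates $Z$ for every admissible noise is obtained by solving, for each asset, the quadratic program*

$$\min\ h'Mh\quad\text{subject to}\quad b'h=\bar S,\quad h_1\ge\dots\ge h_T\ge0,\quad \sum_{t\le k}h_t\le\sum_{t\le k}\tilde g_t\ \ \forall\, k. \tag{11}$$

*Here $g$ is the exposure of $Z$, and signs are reversed for sell orders.*

*Proof.* By (b), no solution of (U1) or (U2) has a wrong-way trade, and imposing (2) does not change either optimal value. By Proposition 1 and part 3 of Lemma 2, problems (9) and (11) have the same solution. ∎

**Remark 2.** For the AR(2) model with $u_n>0$, the renewal condition is the triangle $v_n\ge0$, $u_n+v_n\le1$. With a unit root, it reads $0\le v_n<1$. Thus reversal in returns is compatible with redundancy, whereas any amount of momentum destroys it.

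**Remark 3.** Problem (11) has $2T+1$ linear constraints and guarantees exact dominance. By comparison, the formulation of Singh and Dharmaraja has one quadratic constraint for each pair of scenarios, and gives dominance within the sample. The solution of (11) is feasible for (P2), but it need not be optimal for a particular noise law.

**Remark 4.** Independence across assets cannot be dropped, because wrong-way trades can serve as hedges. Take two random walks with $A=I$, $\theta=0$, horizons two, and standard normal shocks with correlation $r\in(0,1)$. The unique minimizer of mean plus variance is dominated by no other strategy. Its last trade in the second asset is a positive multiple of $2\bar S_2-r\bar S_1$, which can be negative when both orders are positive.

### 4.2. Arbitrary price forecasts

A predictable price movement can make a wrong-way trade profitable. Under (a), the size of such trades is controlled by the forecast alone, however risk-averse the trader is.

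**Theorem 2.** *Assume (a), and let the forecast be arbitrary. For every strategy $Z$ there is a strategy $S$ that dominates $Z$ for every admissible noise and satisfies*

$$\Big(\sum_{t:\ \bar S_nS_{nt}<0}S_{nt}^2\Big)^{1/2}\le\frac{\min_c\|W_n-c\mathbf 1\|}{(1-2\theta)a_{nn}}\quad\forall\, n. \tag{12}$$

*For admissible noise, every solution of (U1) or (U2) satisfies (12).*

*Proof.* It suffices to treat one asset to be bought, with own impact $a$. Let $g$ be the exposure of $Z$, and put

$$Q=LML',\qquad X=\{x:\ \mathbf 1'x=\bar S,\ L'x\in K(g)\}.$$

Let $x^*$ minimize $x'Qx$ over $X$, and let $y$ minimize $W'x+a\,x'Qx$ over $X$. As in Theorem 1, the strategy $y$ dominates $Z$. It has strictly smaller expected cost unless it equals $Z$.

With $d=y-x^*$, the two optimality conditions give $d'Qx^*\ge0$ and $d'(W+2aQy)\le0$. By (8) and $\mathbf 1'd=0$, for every $c$,

$$(1-2\theta)a\|d\|^2\le2a\,d'Qd\le-W'd\le\|W-c\mathbf 1\|\,\|d\|.$$

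Since $x^*\ge0$ by Proposition 1, the negative part of $y$ has norm at most $\|d\|$. This proves (12). Finally, the construction must leave a solution of (U1) or (U2) unchanged, for otherwise it would strictly improve that solution. ∎

Consider, for example, the AR(2) model with $u+v=1$, $0\le v<1$, $\theta=0$ and no information factor. Here $W_t=W_\infty+(P_0-P_{-1})\,v(-v)^t/(1+v)$ for a constant $W_\infty$. The right side of (12) is therefore at most

$$\frac{v^2\,|P_0-P_{-1}|}{a(1+v)\sqrt{1-v^2}}.$$

This bound does not depend on the horizon, the order size, the reference strategy or the noise law.

### 4.3. Solution for Gaussian noise

Suppose that an asset satisfies (6) with $\rho=1$. Let $Y$ be the random walk on the integers that makes each of the steps $+k$ and $-k$ with probability $f_k/2$. Let $\tau$ be its first exit time from $\{1,\dots,T\}$. For $0<\beta\le1$, define the discounted ruin probabilities

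$$r_t(\beta)=E\big[\beta^{\tau}\,\mathbf 1_{\{Y_\tau\le0\}}\ \big|\ Y_0=t\big],\qquad t=1,\dots,T.$$

**Proposition 2.** *Assume (a), a flat forecast, $\theta=0$, and $\sum_kf_{nk}=1$ for all $n$. Let the noise be admissible and normal, with variances $\sigma_n^2>0$. If $Z$ is the minimum-variance strategy, it is the only solution of (P2). Otherwise the unique solution has exposures*

$$h_n=\bar S_n\,\frac{r_n(\beta_n)}{b_n'r_n(\beta_n)},\qquad \beta_n=\frac{a_{nn}}{a_{nn}+\gamma\sigma_n^2}, \tag{13}$$

*for some $\gamma\ge0$ common to all assets. If $\gamma>0$, its cost has the same variance as $\mathrm{Cost}_Z$. The solution of (P1) is (13) with $\gamma=0$.*

*Proof.* By Corollary 1 we may omit (2). The problem is then to minimize the strictly convex function (7) subject to $b_n'h_n=\bar S_n$ and

$$\sum_n\sigma_n^2\|h_n\|^2\le\operatorname{Var}(\mathrm{Cost}_Z).$$

The inequality between the means holds automatically at the optimum, because $Z$ is feasible.

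If $Z$ minimizes the variance, it is the only feasible point. Otherwise Slater's condition holds, and the variance constraint has a multiplier $\gamma\ge0$ that satisfies complementary slackness. With $H=(F+F')/2$, stationarity for each asset reads

$$(I-\beta H)h=\text{constant}\times b. \tag{14}$$

The matrix $H$ contains the transition probabilities of $Y$ within $\{1,\dots,T\}$. The probability of ruin in one step from $t$ is $\frac12\sum_{k\ge t}f_k=b_t/2$. Conditioning on the first step gives

$$(I-\beta H)\,r(\beta)=\beta b/2.$$

Since $I-\beta H=(1-\beta)I+\beta M$ is positive definite, $h$ is a multiple of $r(\beta)$, and $b'r(\beta)>0$. This proves (13). The same calculation without the variance constraint solves (P1). ∎

By (5), the risk-neutral trade in period $t$ is therefore proportional to

$$\Pr(\text{ruin}\mid Y_0=t,\ \text{first step down})-\Pr(\text{ruin}\mid Y_0=t,\ \text{first step up}).$$

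**Remark 5.** Gaussian noise does not detect the condition in Theorem 1. Take a single AR(2) asset with a flat forecast, $\theta=0$, $u>0>v$ and $|u|+|v|\le\frac15$. Then $M=I-H$ is positive definite, and the derivation of (14) still applies. Every mean–variance efficient strategy is thus a multiple of

$$(I-F')(I-\beta H)^{-1}(I-F)\mathbf 1$$

for some $\beta\in[0,1]$. In the maximum norm, this vector differs from $\mathbf 1$ by at most $(6/5)^2(5/4)-1=4/5$. So all these strategies are one-directional, for every horizon. Yet (6) fails. Step 1 of the proof of Theorem 1 then gives a symmetric, light-tailed noise for which the sign constraints are not redundant.

## 5. Comparison with random-walk noise

In the usual transient impact model, impact decays while price shocks are permanent. For one asset with initial price $p$, and any real sequence $(G_k)_{k\ge0}$, the cost is

$$\mathrm{Cost}_x=p\bar S+\frac12\sum_{s,t=1}^TG_{|t-s|}x_sx_t+\sum_{t=1}^Th_t\epsilon_t,\qquad h_t=\sum_{s\ge t}x_s. \tag{15}$$

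**Theorem 3.** *Under (15), every strategy is dominated by a one-directional strategy, for all horizons, orders and admissible noises, if and only if $(G_k)$ is convex and nonincreasing. In that case the dominating strategy can be chosen independently of the noise law.*

*Proof.* We may assume $\bar S>0$ and $T\ge2$. Take $h=(h_2,\dots,h_T)$ as the variable. Extend it by $h_t=\bar S$ for $t\le1$ and $h_t=0$ for $t>T$, and put $x_t=h_t-h_{t+1}$ for every integer $t$. The one-directional strategies form the set $C_{\bar S}$ in $\mathbb R^{T-1}$.

Let $J(h)$ be the quadratic term in (15), and let $d_k=G_k-G_{k+1}$. Then

$$\frac{\partial J}{\partial h_t}=\sum_{k=0}^{T-2}d_k\,(x_{t+k}-x_{t-1-k}). \tag{16}$$

Suppose that $(d_k)$ is nonnegative and nonincreasing. Put $w_j=d_{j-1}-d_j$ for $1\le j\le T-2$, and $w_{T-1}=d_{T-2}$. These weights are nonnegative, and $d_k=\sum_{j>k}w_j$. Hence (16) becomes

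$$\frac{\partial J}{\partial h_t}=\sum_{j=1}^{T-1}w_j\,(2h_t-h_{t+j}-h_{t-j}).$$

The Hessian is diagonally dominant with nonnegative diagonal, so $J$ is convex. Choose $\eta>0$ with $2\eta d_0\le1$. Then $h-\eta\nabla J(h)$ is a convex combination of translates of the extended sequence. It therefore lies in $C_{\bar S}$ whenever $h$ does.

Let $g\in\mathbb R^{T-1}$ represent the given strategy, and compose this map with the projection onto $K(g)$. As in Proposition 1, the composition has a fixed point in $C_{\bar S}$, and that point minimizes $J$ over $K(g)$. By part 1 of Lemma 2, applied conditionally on $\epsilon_1$, it dominates the given strategy.

Conversely, take standard normal noise. For large $\gamma$, the function $J(h)+\gamma\|h\|^2$ has a unique minimizer $h^\gamma$, and $h^\gamma\to0$ as $\gamma\to\infty$. No other strategy dominates $h^\gamma$, so $h^\gamma\in C_{\bar S}$. By stationarity and (16), we have $2\gamma h_t^\gamma\to\bar S\,d_{t-2}$. Hence $d_0\ge\dots\ge d_{T-2}\ge0$ for every $T$. ∎

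**Remark 6.** Neither of the conditions in Theorems 1 and 3 contains the other. The impulse response $1,\frac12,\frac34,\frac58,\dots$ satisfies (6) but is not monotone. The convex response $1,\frac12,0,0,\dots$ has $f_2=-\frac14$ and violates (6). Whether a given shape of impact makes sign constraints redundant thus depends on how the noise propagates.

## 6. Numerical illustrations

Consider one asset with $u=v=\frac12$, $\theta=0$, $T=4$, $\bar S=a=1$, noise of unit variance, and a flat forecast. The naive strategy has exposure $(23,18,12,8)/32$, and the undiscounted ruin probabilities are $r(1)=(15,12,8,5)/20$. Table 1 lists several strategies. The trades are exact, and the moments are rounded.

**Table 1.** Strategies for $u=v=\frac12$ and $T=4$

| Strategy | Trades | Expected impact cost | Variance |
|---|---|---|---|
| Formula (13), $\beta=1$ | $(10,11,11,10)/42$ | 0.47619 | 1.03855 |
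| Problem (11), naive reference | $(32,33,33,30)/128$ | 0.47632 | 1.02856 |
| Naive | $(1,1,1,1)/4$ | 0.47656 | 1.03613 |
| Formula (13), $\beta=4/5$ | $(222,201,136,108)/667$ | 0.48794 | 0.92681 |
| Formula (13), $\beta=1/2$ | $(306,237,85,54)/682$ | 0.53321 | 0.83923 |
| Minimum variance | $(3,2,0,0)/5$ | 0.64000 | 0.80000 |

The following observations can be made.

1. All the trades are nonnegative, although the impact oscillates.
2. The solution of (P1) has a larger variance than the naive strategy. For Gaussian noise, the SSD-constraint therefore changes the solution, while the sign constraints do not.
3. The solution of (11) dominates the naive strategy for every admissible noise. It achieves $21/32$ of the largest possible saving in expected cost.

For an example outside the triangle of Remark 2, take $u=\frac54$, $v=-\frac14$ and $T=2$. These coefficients have the same signs as the first two lags estimated by Singh and Dharmaraja (2017, Table 1). The minimum-variance strategy is $(21,-4)/17$, with variance $16/17$. Every one-directional strategy has $h_1=1+x_2/4\ge1$, and hence variance at least one. With Gaussian noise and the minimum-variance strategy as reference, (P2) is infeasible, although (U2) is feasible.

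## 7. Conclusion and future work

This paper determines when the sign constraints of the autoregressive portfolio trading problem are redundant under stochastic dominance. For static strategies with a flat forecast, admissible noise, and positive own impacts and first-lag coefficients, the exact condition is diagonal impact together with the renewal condition. Under this condition, wrong-way trades in optimal strategies arise only from predictable price movements, and their size is bounded by (12).

The necessity part of Theorem 1 ranges over all reference strategies. The region of redundancy for the naive reference alone may be larger, and is not determined here. Strategies that adapt to observed prices, and noise that is correlated across assets, are further directions for study.

## Appendix A

Let $q_n$ be the vector with entries $(AS_t)_n$ for $t\le T_n$. Equation (4) gives $D_n=L_n(q_n+\epsilon_n)$. Since $x_n'L_n=h_n'$, the cost of the $n$th asset is

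$$W_n'x_n+(h_n-\theta x_n)'q_n+h_n'\epsilon_n.$$

Only the last term is random, and it has mean zero. If $A$ is diagonal, then $q_n=a_{nn}x_n$. Substituting $x=(I-F')h$ shows that $h'x-\theta\|x\|^2=h'Mh$, which proves (7).

As $h-x=F'h$, we also have

$$h'Mh=(\tfrac12-\theta)\|x\|^2+\tfrac12\left(\|h\|^2-\|F'h\|^2\right).$$

The matrix $F'$ is a combination of shift matrices with weights $f_k$, and each shift has norm at most one. Under (6), it follows that $\|F'h\|\le\|h\|$. This proves (8). Since $x=0$ only when $h=0$, the matrix $M$ is positive definite. ∎

## Appendix B

Call the finitely many vectors in the definition of $K(g)$ its generators.

*Part 1.* For a generator $y$, there is an index set $B$ such that $y'\epsilon$ has the same law as

$$\sum_{t\in B}g_t\epsilon_t=E(g'\epsilon\mid\epsilon_t,\ t\in B).$$

Jensen's inequality gives the assertion for $y$. It extends to $K(g)$ because $E[h'\epsilon-c]^+$ is convex in $h$.

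*Part 2.* Permuting coordinates and replacing a coordinate by zero are linear maps that send generators to generators. They therefore preserve $K(g)$. By convexity, so does multiplying one coordinate by a number in $[0,1]$.

Let $y\in C_m$, and let $z$ be its projection. If $z_t<0$, replacing $z_t$ by zero gives a point of $K(g)$ closer to $y$. If $z_t>m$, replacing $z_t$ by $m$ does the same. Hence $0\le z_t\le m$.

Suppose that $s<t$ and $z_s<z_t$. Exchanging these coordinates changes the squared distance from $y$ by

$$-2(y_s-y_t)(z_t-z_s)\le0.$$

This contradicts the uniqueness of the projection. Thus $z\in C_m$.

*Part 3.* The stated inequalities hold at every generator, and hence on $K(g)$. Conversely, let a nonnegative nonincreasing $h$ satisfy them. For any $q\in\mathbb R^T$, the rearrangement inequality and summation by parts give

$$q'h\le\tilde q'h\le\tilde q'\tilde g.$$

The right side equals $q'y$ for a generator $y$, obtained by arranging $\tilde g$ in the same order as $q$ and putting zeros wherever $q_t\le0$. Thus no hyperplane strictly separates $h$ from $K(g)$, and so $h\in K(g)$. ∎

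## Appendix C

Extend $h\in C_m$ to a nonincreasing sequence on the integers by setting $h_t=m$ for $t\le0$ and $h_t=0$ for $t>T$. Define $\Lambda(h)=Fh+mb$. For $1\le t\le T$,

$$(F'h)_t=\sum_{k\ge1}f_kh_{t+k},\qquad \Lambda(h)_t=(1-\rho)m+\sum_{k\ge1}f_kh_{t-k}.$$

By (6), both expressions are nonincreasing in $t$ and lie in $[0,m]$. Hence both $F'$ and $\Lambda$ map $C_m$ into itself. By the definition of $M$,

$$\Phi(h)=\frac{(\frac12-\theta)\,\Lambda(h)+(\frac12-\theta)\,F'h+\theta\,\Lambda(F'h)}{1-\theta}.$$

This is a convex combination of three points of $C_m$. Therefore $\Phi(h)\in C_m$. ∎
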